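# Greedy robust cell finding can need a tower of iterations to account for a bright cell

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The EXTRACT algorithm finds neurons in Ca²⁺ movies by fitting a non-negative rank-one component under a one-sided Huber loss, subtracting it, and repeating. We ask how long this takes to account for a cell that emits a fixed share of the movie's light. We study the idealized procedure in which every fit is globally optimal and the loss threshold $\kappa$, measured in units of the cell's peak brightness, is fixed. For noise-free movies with arbitrary non-negative contamination, the number of iterations is bounded independently of the numbers of pixels and frames. However, if the share or the tolerated error is a small enough constant, the worst case is a tower of exponentials of height $\Theta(\kappa^{-1/2})$. The lower bound uses extremely large movies with very bright contaminants, and it survives Gaussian noise with s.d. up to $\kappa$. In the limit $\kappa=0$ no size-independent bound exists. Rectifying the residual after each subtraction reduces the noise-free worst case to $O(1/\kappa)$ iterations.

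## INTRODUCTION

Fluorescence from neuropil and neighboring cells adds light to a Ca²⁺ movie and never removes it. Inan et al. [1,2] built cell extraction on this asymmetry. Following Huber [3], they derived a loss that is quadratic below a threshold $\kappa$ and linear above it, and proved a minimax property for a single estimate. Their cell-finding stage then uses this loss repeatedly, with each fit applied to the residual left by the previous ones. Their theory does not cover this sequence of fits.

Much is known about related greedy procedures. Matching pursuit [4] converges polynomially for targets of bounded variation norm, and its sharp exponent, about 0.182, is known [5]. Greedy subtraction of signed rectangles also takes polynomially many steps [6]. With non-negative coefficients, greedy methods can stop short of the optimum, and the $O(1/k)$ guarantees of Locatello et al. require steps that reduce earlier weights [7]. Closest to robust cell finding is the recursive underapproximation of Gillis and Glineur [8], which forbids negative residuals altogether. None of these works bounds the time that subtraction alone takes to account for a given source.

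Here we answer this question for the one-sided Huber loss. The answer has the tower form familiar from Szemerédi's regularity lemma [9,10], and we determine the height of the tower up to a factor that does not depend on $\kappa$. We know of no earlier bound, upper or lower, for this problem. Our upper bound adapts the iteration behind the strong regularity lemma [11]. Our lower bound uses a variant of the rectangle bound for set disjointness [12] and, as in Gowers' construction [9], a hierarchy of exponentially finer scales.

## RESULTS

### Cell finding eventually accounts for every bright cell in a noise-free movie

For $0<\kappa\le1$, the one-sided Huber loss is

$$\rho(u)=\int_0^u\psi,\qquad \psi(u)=\min(u,\kappa).$$

A *movie* is a matrix $M$ whose rows are pixels and whose columns are frames. A *component* is a product $W=st$ of a non-negative column and a non-negative row. A *run* of cell finding starts from $R_0=M$ and repeats

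$$W_k\in\operatorname*{argmin}_{W}\ \sum\rho(R_{k-1}-W),\qquad R_k=R_{k-1}-W_k,$$

where the sum is over all entries. We write $L_k=W_1+\dots+W_k$.

A *cell* is a component $X$ with entries at most 1, supported in a *window* $\Omega$, which is a set of pixels times a set of frames. In Ref. 1, $\kappa$ is typically about one s.d. of the noise, so $1/\kappa$ plays the role of the peak signal-to-noise ratio. We assume only that

$$M\ge X,\qquad \sum M\le B|\Omega|. \tag{1}$$

Thus a flat cell, $X=1_\Omega$, emits at least a share $1/B$ of the light. Other cells count as contamination. With $\mathbb E$ denoting the average over $\Omega$, the cell's unexplained fluorescence is

$$U_k=\mathbb E\,(X-L_k)_+ .$$

This criterion is generous, since it credits the cell's light to any component that covers it.

Let $K(\kappa,B,\eta)$ be the least $k$ such that $U_k\le\eta$ for every run on every movie satisfying (1). Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$. We prove (**Proposition 1**) that, for an absolute constant $C$,

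$$K(\kappa,B,\eta)\le \operatorname{tow}\big(\lceil C\eta^{-2}\sqrt{B/\kappa}\,\rceil\big).$$

### The tower is necessary, and its height is of order $\kappa^{-1/2}$

One might expect about $B$ iterations to suffice. Fitting an intact flat cell lowers the loss by at least $\kappa|\Omega|/2$, and the total loss is at most $\kappa B|\Omega|$. Hence at most $2B$ components can be preferred to the cell while it is intact.

Nevertheless, for every $\eta<1$ there is a $B$, and for every $B>1$ there is an $\eta>0$, such that

$$K(\kappa,B,\eta)\ge\operatorname{tow}\big(\lfloor c\,\kappa^{-1/2}\rfloor\big)$$

for some $c>0$ and all small $\kappa$ (**Proposition 3**). For instance, 99% of a cell that emits a fixed share of the light can stay unexplained for this long. The bound holds however ties are broken, and also when Gaussian noise is added.

The reason is that the cell does not stay intact. Early components cut sparse holes in it, and later ones push the residual in these holes below zero. The holes can be placed so that no large rank-one pattern avoids them. Holes that cover a fraction $\zeta$ of the cell at depth $h$ offset the rest of the cell when $h\zeta\approx\kappa$, because $\psi$ never exceeds $\kappa$. Making them uses up about $\zeta+h$ of the cell's light, which can be as little as order $\sqrt\kappa$. So there is room for about $\kappa^{-1/2}$ layers of holes, and each layer protects the cell during the exponentially longer construction of the next.

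As $\kappa\to0$, each step becomes the choice of a component $W\le R_{k-1}$ with the largest sum of entries. This is an $L_1$ form of recursive underapproximation. For this rule, no finite bound exists (**Proposition 4**).

### Rectifying the residual removes the tower

The delay depends on negative residuals that persist. Suppose that we erase them by setting $R_k=(R_{k-1}-W_k)_+$, a device known from non-negative factorization [13]. Then $\lceil 2B/(\kappa\eta^2)\rceil$ iterations suffice for every movie satisfying (1) (**Proposition 2**).

## DISCUSSION

### Robust fits need not form a robust sequence

The bound on $\psi$ is what limits the influence of bright contaminants. The same bound limits how strongly an unexplained cell attracts the next fit, so a few negative residuals can conceal it. The worst case is therefore most severe when $\kappa$ is small.

### Limitations

These results concern an idealization. EXTRACT uses local alternating fits, can adapt $\kappa$, screens candidates and refines them jointly, and we model none of these steps. Our hard movies are far larger than any recording. Their contaminants are spatially scattered, arranged adversarially, and very bright at some pixels. They show which guarantees are impossible, and they do not predict typical performance. Both upper bounds assume noise-free data, and rectification allows some light to be counted more than once.

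### Outlook

We have matched the height of the tower in $\kappa$, but not in $B$ or $\eta$. It also remains open whether a tower can arise when the brightness of the contaminants is bounded.

## METHODS

### Mathematical variables

We write $u_\pm=\max(\pm u,0)$, and matrix inequalities are entrywise. A *rectangle* is any set of pixels times any set of frames. The *mass* of a matrix, or of part of one, is its sum of entries divided by $|\Omega|$. Norms are root-mean-square norms.

The *gain* of $W$ at residual $R$ is the mass of

$$\rho(R)-\rho(R-W)=\int_0^W\psi(R-w)\,dw .$$

It is non-decreasing in $R$ and concave in $W$. Optimal components exist, because the set of components is closed and the gain tends to $-\infty$ as $W$ grows.

We use two elementary bounds, valid for $w\ge0$ and $\tau\ge1$:

$$\int_0^w\psi(\tau(u-w'))\,dw'\le\kappa\min(w,u_+)-\tfrac\tau2(w-u_+)_+^2, \tag{2}$$

$$\int_0^w\psi(u-w')\,dw'\le\psi(u)w-\tfrac12(w-u_+)_+^2\le\big(\psi(u)+\kappa u_+\big)w-\tfrac\kappa2w^2. \tag{3}$$

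They follow by splitting the integral at $u_+$ and, for the last step, using $\kappa\le1$ and $(w-u_+)_+^2\ge w^2-2u_+w$.

### Upper bounds on the number of iterations

**Proposition 1.** *For $0<\kappa\le1$, $B\ge1$ and $0<\eta<1$, we have $K(\kappa,B,\eta)\le\operatorname{tow}(\lceil C\eta^{-2}\sqrt{B/\kappa}\,\rceil)$, with $C$ absolute.*

*Proof:* The mass of $\rho(M)$ is at most $\kappa B$. The residuals decrease, so the optimal gains decrease, and the optimal gain at $R_k$ is at most $\kappa B/k$.

Let $T\subset\Omega$ be a rectangle with $\beta=\mathbb E[\psi(R_k)1_T]>0$. Since $\psi$ is 1-Lipschitz, the component $\beta1_T$ gains at least $\beta^2/2$. Also, $\rho(u)\ge u_-^2/2$. Therefore

$$\mathbb E[\psi(R_k)1_T]\le\sqrt{2\kappa B/k},\qquad \mathbb E(R_k)_-\le\sqrt{2\kappa B}. \tag{4}$$

In particular, $\mathbb EL_k\le B+\sqrt{2\kappa B}\le3B$.

Let $k\ge k_0=\lceil C_1B/(\kappa\eta)\rceil$, with $C_1$ a large absolute constant, and put $k'=2^{2^k}$. We claim that

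$$U_{k'}>\eta\quad\Longrightarrow\quad \mathbb E(R_{k'})_-\ge\mathbb E(R_k)_-+\kappa\eta^2/16. \tag{5}$$

On $\Omega$, write $X,W_1,\dots,W_k$ as $s_it_i$ for $0\le i\le k$, scaled so that every factor has mean at most $\sqrt{3B}$. Discard the pixels and frames at which some factor exceeds $Q=8(k+1)\sqrt{3B}/\eta$. By Markov's inequality, this removes at most a fraction $\eta/4$ of $\Omega$.

Put $\Delta=\eta/(4(k+1)Q)$. Classify the remaining pixels by the vector $(\lfloor s_i/\Delta\rfloor)_i$, and the frames likewise. This gives

$$J\le(1+Q/\Delta)^{2k+2}=e^{O(k\log k)}$$

rectangles, on each of which $X-L_k$ varies by at most $\eta/2$. Let $S$ be the union of those that contain a point with $X-L_k\ge\eta/2$. On $S$ we have $R_k\ge X-L_k\ge0$.

If $U_{k'}>\eta$, then $X-L_{k'}\ge\eta/2$ on at least a fraction $\eta/2$ of $\Omega$. All such points that were not discarded lie in $S$, and at these points $\psi(R_{k'})\ge\kappa\eta/2$. Using $\psi(u)=\psi(u_+)-u_-$ and (4), we obtain

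$$\mathbb E[(R_{k'})_-1_S]\ge\kappa\eta^2/8-J\sqrt{2\kappa B/k'}\ge\kappa\eta^2/16 .$$

Since $(R_k)_-$ vanishes on $S$ and $(R_{k'})_-\ge(R_k)_-$ everywhere, (5) follows.

Now iterate $k\mapsto k'$ from $k_0$. By (4), the increase in (5) can occur at most $23\eta^{-2}\sqrt{B/\kappa}$ times. Each iteration adds two levels to the tower, and $k_0$ is absorbed by enlarging $C$. ∎

**Proposition 2.** *Assume (1) and $0<\kappa\le1$, and use the update $R_k=(R_{k-1}-W_k)_+$. Then*

$$U_k\le\sqrt{2B/(\kappa k)},\qquad \sum_i\mathbb E\,(W_i-R_{i-1})_+^2\le2\kappa B .$$

*Proof:* Each step lowers the mass of $\rho(R)$ by its gain plus the mass of $\frac12(W_i-R_{i-1})_+^2$. This gives the second bound. The residuals still decrease, so the first inequality in (4) still holds. Take $T=\Omega$ and note that $R_k=(M-L_k)_+$, whence $\psi(R_k)\ge\kappa(X-L_k)_+$. ∎

### Lower bound on the number of iterations

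**Proposition 3.** *(a) For every $\eta\in(0,1)$ there are $B,c,\kappa_0>0$ with the property below. (b) For every $B>1$ there are $\eta,c,\kappa_0>0$ with the property below.*

*For all $0<\kappa\le\kappa_0$ and $0\le\nu\le\kappa$, there is a movie satisfying (1) with $X=1_\Omega$ such that, after independent $\mathcal N(0,\nu^2)$ noise is added to its entries, with probability at least 0.99 every run has $U_k>\eta$ for all $k\le\operatorname{tow}(\lfloor c\kappa^{-1/2}\rfloor)$.*

We first solve an auxiliary problem and then transfer the solution. Let $\bar\rho(u)$ and $\bar\psi(u)$ be the expectations of $\rho(u+\xi)$ and $\psi(u+\xi)$ for $\xi\sim\mathcal N(0,\nu^2)$. Because $\psi$ is concave and 1-Lipschitz,

$$\psi-\kappa\le\bar\psi\le\psi,\qquad\bar\psi(+\infty)=\kappa .$$

In a *constrained run*, a component is *admissible* if $W\le R$ outside $\Omega$. Each step maximizes, over admissible components,

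$$\Gamma(R,W)=\Gamma_\Omega(R,W)+\kappa\cdot(\text{mass of }W\text{ outside }\Omega),\qquad \Gamma_\Omega(R,W)=\mathbb E\int_0^W\bar\psi(R-w)\,dw .$$

### Construction of the movie

**Parameters.** Fix $\gamma\in(0,\frac12]$ and an integer $m_0\ge\sqrt{3/\gamma}$. Take $\kappa$ small enough that $r=\lfloor(96\kappa)^{-1/4}/m_0\rfloor\ge1$. There will be $H=r^2$ levels. For $1\le j\le H$, put

$$m_j=m_0\min(2^j,r),\qquad\zeta_j=m_j^{-2},\qquad h_j=96\kappa/\zeta_j .$$

Then

$$h_j\le\zeta_j,\qquad \zeta_{j-1}\le4\zeta_j,\qquad \sum_j\zeta_j\le\gamma/2 .$$

Let $n_1$ be a large integer depending only on $m_0$, and put

$$n_{j+1}=\lceil e^{n_j/64}\rceil,\qquad q_j=m_j^2n_j,\qquad q_j'=m_jn_j .$$

**The window.** We build a product $G$ of cyclic groups, level by level, together with functions $N_j,N'_j$ on it. Let $G_j$ be the product of the coordinates of levels at most $j-2$; it is trivial for $j\le2$. Let $V_j\subset G_j$ be the set on which $N_1=\dots=N_{j-2}=0$. For each *label* $v\in V_j$, level $j$ has two blocks of new coordinates:

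- a *cutting block* of $n_j$ coordinates in $\mathbb Z_{q_j}$;
- a *dimming block* of $q_j'$ coordinates in $\mathbb Z_{q_j'}$.

If $z|_{G_j}=v\in V_j$, then $N_j(z)$ and $N_j'(z)$ count the zeros of $z$ in the cutting and dimming blocks labelled $v$. Otherwise both counts are 0. We also regard $V_j$ as a subset of $G$. Given that it holds, the two counts have means $\zeta_j$ and 1. The set $V_j$ is non-empty because $\sum\zeta_j<1$.

The window is $\Omega=G\times G$. Functions on $G$ are evaluated at $z=x-y$, where $x$ is the pixel and $y$ the frame.

Put $\sigma_j=1/(|G_j|q_j)$. We claim that $n_j^{-2}\le\sigma_j\le n_j^{-1}$. This holds for $j=1$ if $n_1\ge4m_0^2$. Level $i$ contributes at most $2\sigma_i^{-2}$ to $\log|G|$. So by induction, for large $n_1$,

$$\log(|G_{j+1}|m_{j+1}^2)\le\sum_{i<j}2n_i^4+2\log(2^{j+1}m_0)\le n_j/64,$$

which proves the claim. Consequently, again for large $n_1$,

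$$e^{-n_j/16}\le\sigma_{j+1}\le\sigma_j/4,\qquad n_H\ge\operatorname{tow}(H). \tag{6}$$

For the last inequality, note that $n_{j+1}/256\ge2^{n_j/256}$.

**Decoys.** Level $j$ has one *decoy* for each label $v\in V_j$, coordinate $i$ in a block labelled $v$, symbol $e$ for that coordinate, and $u\in G_j$. Put

$$A=\{x:x|_{G_j}=u,\ x_i=e\},\qquad A'=\{y:y|_{G_j}=u-v,\ y_i=e\}.$$

If $i$ is in a cutting block, the decoy is a *cutter* and has amplitude $\lambda=1$. Otherwise it is a *dimmer* and has $\lambda=h_j$. Each decoy receives its own private pixel $p$ and private frame $p'$ outside the window, and equals

$$D=\lambda\,(1_A+\omega1_p)(1_{A'}+\omega1_{p'}).$$

On $\Omega$, the cutters of level $j$ sum to $N_j$ and the dimmers sum to $h_jN_j'$. There are at most $\zeta_j\sigma_j^{-2}$ decoys of each kind, and each has mass $a\le\sigma_j^2$ in $\Omega$.

Let $\Lambda=2000$, $\delta_1=1$, and $\delta_j=\sigma_j^2$ for $j\ge2$. Choose $\omega$ so that the *corner* $(p,p')$ has mass $d=4\Lambda^2\delta_j$ for a cutter and $d=\Lambda^2\delta_j$ for a dimmer. Each of the two *arms*, $A\times\{p'\}$ and $\{p\}\times A'$, then has mass $b=\sqrt{ad}$, and

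$$\Lambda a\le b\le d/\Lambda. \tag{7}$$

Order the decoys in *phases*: cutters of level 1, dimmers of level 1, cutters of level 2, and so on. By (6), $d$ falls by a factor of at least 4 from each phase to the next.

**The movie.** Let $Z_l=\{N_1+\dots+N_l\ge1\}$. Define $R^*$ to be zero outside $\Omega$ and

$$R^*=1-1_{Z_H}-\sum_lh_lN_l'1_{Z_l}$$

on $\Omega$. Let $M=R^*+\sum D$, summed over all decoys. Then $M\ge0$, and on $\Omega$

$$M=\max\Big(1,\sum_lN_l\Big)+\sum_lh_lN_l'1_{Z_l^c}\ge1 .$$

The decoys have total mass at most $\sum(\zeta_l+h_l)\le\gamma$ in $\Omega$, so $\mathbb EM\le2$. Outside $\Omega$ each decoy has mass at most $2d$. The number of decoys of level 1 is bounded in terms of $m_0$, and level $j\ge2$ contributes mass at most $10\Lambda^2\zeta_j$. Hence the mass of $M$ is at most some $B_0$ that depends only on $\gamma$.

A *stage* is a matrix $R=R^*+\sum_{D\in\mathcal S}D$, where $\mathcal S$ consists of a non-empty subset of one phase, the *current* decoys, together with all later phases. The movie itself is a stage.

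### Each level of holes protects the cell during the next level

**Lemma 1.** *Let $x,y$ be independent and uniform on $\mathbb Z_q^n$, with $\zeta=n/q\le1$. Let $\chi$ indicate that $x_i=y_i$ for some $i$. For all functions $s,t\ge0$,*

$$\mathbb E[\chi\, s(x)t(y)]\ge\tfrac\zeta4\big(\mathbb Es\,\mathbb Et-e^{-n/16}\|s\|\|t\|\big).$$

*Proof:* We may assume $\mathbb Es=\mathbb Et=1$ and $\|s\|\|t\|\le e^{n/16}$. Both norms are at least 1. By Jensen's inequality, each of the densities $s,t$ then has relative entropy at most $n/8$ with respect to the uniform law.

Draw $x$ and $y$ independently from these densities. Let $\tau_i$ be the total variation distance from uniform of the law of $x_i$ given $x_1,\dots,x_{i-1}$, and define $\tau_i'$ likewise for $y$. The chain rule, Pinsker's inequality and Cauchy–Schwarz give $\sum\mathbb E\tau_i\le n/4$, and the same for $\tau_i'$.

For $\alpha,\beta\ge0$ we have $\alpha\beta\ge\min(\alpha,1)+\min(\beta,1)-1$. Thus, given the earlier coordinates, $x_i=y_i$ has probability at least $(1-\tau_i-\tau_i')/q$. Let $\pi$ be the probability of some match. Summing over the position of the first match gives

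$$\pi\ge\frac1q\sum_i(1-\pi-\mathbb E\tau_i-\mathbb E\tau_i')\ge\zeta(\tfrac12-\pi),$$

so $\pi\ge\zeta/4$. ∎

**Lemma 2.** *At a stage whose current level is $l$, every component satisfies $\Gamma_\Omega(R,W)\le6272\,\kappa\delta_l$.*

*Proof:* For $l=1$, (2) gives $\Gamma_\Omega\le\kappa\mathbb EM\le2\kappa$. So let $l=j+1\ge2$, and put

$$Y=\sum_{i>j}(N_i+h_iN_i'),\qquad\chi=1\{N_j\ge1,\ N_j'\ge1\}.$$

On $\Omega$ we have $R\le R^*+Y$. We claim that

$$\psi(R)+\kappa R_+\le\kappa(2\cdot1_{V_j}+Y)-h_j\chi(1-N_{j+1}). \tag{8}$$

There are three cases.

- Off $V_j$, we have $Y=\chi=0$ and $R\le R^*\le0$.
- If $\chi=1$ and $N_{j+1}=0$, then $N_i=0$ for all $i>j$, because $V_i$ fails for $i\ge j+2$. Also $Z_i$ holds for all $i\ge j$. Hence $R\le-h_jN_j'\le-h_j$.
- At the remaining points of $V_j$, we have $\chi(1-N_{j+1})\le0$, $\psi(R)\le\kappa$ and $R_+\le1+Y$.

This proves (8). Now define

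$$\tilde N_{j+1}=N_{j+1}-\zeta_{j+1}1_{V_{j+1}},\qquad \tilde Y=Y-\sum_{i>j}(\zeta_i+h_i)1_{V_i}.$$

The sets $V_i$ decrease, $\sum(\zeta_i+h_i)\le1$ and $\zeta_{j+1}\le\frac12$. So the right side of (8) is at most

$$\Big(3\kappa1_{V_j}-\tfrac{h_j}2\chi\Big)+\kappa\tilde Y+h_j\chi\tilde N_{j+1}. \tag{9}$$

We pair each term with $W=st$, restricted to $\Omega$. Write $P=\|s\|\|t\|$ and $\sigma=\sigma_{j+1}$.

*The first term.* Fix all coordinates of $x$ and $y$ outside the cutting blocks of level $j$. This determines the label and $N'_j$. When $N_j'\ge1$, apply Lemma 1 to the labelled block, after averaging $s$ and $t$ over the other cutting blocks. Such averaging does not increase norms. Now average over the fixed coordinates. By (6),

$$\mathbb E[\chi W]\ge\tfrac{\zeta_j}4\big(\mathbb E[1_{N_j'\ge1}W]-\sigma P\big).$$

The same argument for the dimming blocks, where $\zeta=1$ and $q'_j\ge n_j$, gives

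$$\mathbb E[1_{N_j'\ge1}W]\ge\tfrac14\big(\mathbb E[1_{V_j}W]-\sigma P\big).$$

Since $h_j\zeta_j=96\kappa$, the first term of (9) contributes at most $15\kappa\sigma P$.

*The other terms.* For a function $f$ on $G$, Parseval's identity gives $|\mathbb E[f(x-y)W]|\le P\max|\hat f|$. The function $\tilde Y$ is a sum of terms

$$\lambda\,1\{z|_{G_k}=v\}\,\big(1\{z_i=0\}-1/q\big),$$

one for each coordinate $i$ of each level $k>j$, where $v$ is the coordinate's label and $q$ its alphabet size. The Fourier transform of this term is supported on characters that are non-trivial at $i$ and trivial at all other coordinates of level $k$ or higher. These supports are disjoint. The coefficients are at most $\lambda/(|G_k|q)\le\sigma_k$ in modulus. So $\kappa\tilde Y$ contributes at most $\kappa\sigma P$.

The function $\chi$ depends only on levels at most $j$, so the terms of $\chi\tilde N_{j+1}$ also have disjoint Fourier supports. Given $z|_{G_{j+1}}$, the mean of $\chi$ is at most $\zeta_j$. Their coefficients are therefore at most $\zeta_j\sigma$, and the last term of (9) contributes at most $96\kappa\sigma P$.

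By (3) and $\bar\psi\le\psi$, we conclude that

$$\Gamma_\Omega\le112\kappa\sigma P-\tfrac\kappa2P^2\le6272\,\kappa\sigma^2 .\qquad∎$$

### The constrained run extracts exactly the decoys

**Lemma 3.** *Let $D$ be a current decoy at a stage $R$, and put $R'=R-D$. The negative part of $\bar\psi(R')$ has mean at most $1057\kappa$ along every row and every column of $A\times A'$.*

*Proof:* Let $D$ have level $j$. If no dimmer of level $l$ has been subtracted, those dimmers cancel the term $-h_lN_l'1_{Z_l}$ of $R^*$. On $A\times A'$ the event $V_j$ holds, so $Z_l$ fails for $l\le j-2$. Hence, on $A\times A'$,

$$R'_-\le h_{j-1}N'_{j-1}N_{j-1}+h_jN_j'(N_{j-1}+N_j).$$

The second term is absent if $D$ is a cutter, and quantities of level 0 are zero.

Along a row or column, $z|_{G_j}$ is fixed, $z_i=0$, and the other coordinates of $z$ are independent and uniform. The counts that appear are therefore independent. The means of $N_{j-1}$, $N'_{j-1}$, $N_j$ and $N'_j$, where they appear, are at most $\zeta_{j-1}$, 1, $\zeta_j$ and 2. So the mean of $R'_-$ is at most

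$$96\kappa+2h_j\cdot5\zeta_j=1056\kappa .$$

Finally, $\bar\psi(R')\ge-R'_--\kappa$. ∎

**Lemma 4.** *At every stage, each admissible maximizer of $\Gamma$ is a current decoy.*

*Proof:* Let $a,b,d$ be the masses for the current phase. A current decoy is admissible. By Lemma 3 and (7), its gain is at least $\kappa(d+2b-1057a)\ge\kappa d$.

Let $W=st$ be admissible with gain at least $\kappa d$. By Lemma 2, the window contributes at most $\kappa d/600$.

Next consider the arms. Suppose that $t$ is positive on the private frames of $k$ remaining decoys from one phase. Within the window, $s$ is then supported on the intersection of their sets $A$. Distinct decoys of one phase that share a pixel constrain distinct coordinates, so this intersection has at most $2^{1-k}|A|$ pixels. The mass of $W$ on these $k$ arms is at most $k2^{1-k}\le1$ times the mass of one arm. The same holds with pixels and frames exchanged. Summing over phases and using (7), the arms contribute at most

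$$2\cdot\tfrac43\,\kappa d/\Lambda=\kappa d/750 .$$

It follows that $W$ has mass greater than $d/2$ on the block of private pixels and private frames. There $R$ is diagonal, so the rank-one matrix $W$ has only one non-zero entry in this block. Later corners have mass at most $d/4$. The entry is thus the corner $(p,p')$ of a current decoy $D$.

Admissibility in row $p$ and column $p'$ now gives

$$W(x,y)=D(x,y)\varphi(x)\varphi'(y),$$

where $\varphi(p)=1$, $\varphi'(p')=\theta\in(\frac12,1]$, $0\le\theta\varphi\le1$ on $A$, and $0\le\varphi'\le1$ on $A'$. Let $\alpha$ be the mean of $1-\theta\varphi$ on $A$, and $\beta$ the mean of $1-\varphi'$ on $A'$.

Outside the window, $W$ has less mass than $D$ by $d(1-\theta)+b(\alpha+\beta)$. On $A\times A'$,

$$(\varphi\varphi'-1)_+\le2(1-\theta),\qquad(1-\varphi\varphi')_+\le(1-\theta\varphi)+(1-\varphi').$$

Concavity, the bound $\bar\psi\le\kappa$ and Lemma 3 give

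$$\Gamma_\Omega(R,W)-\Gamma_\Omega(R,D)\le\mathbb E[\bar\psi(R')(W-D)]\le\kappa a\big[2(1-\theta)+1057(\alpha+\beta)\big].$$

Therefore

$$\Gamma(R,W)-\Gamma(R,D)\le-\kappa\big[(d-2a)(1-\theta)+(b-1057a)(\alpha+\beta)\big].$$

By (7), this is negative unless $W=D$. ∎

### Passing from constrained runs to ordinary runs

A *$\bar\rho$-run* is an ordinary run that uses the loss $\bar\rho$ in place of $\rho$. In the next two lemmas, the non-negative movie $M$, its window, and the length $n$ of the run are fixed.

**Lemma 5.** *Form $M^\ell$ by repeating each pixel and frame of the window $\ell$ times and multiplying every other row and column by $\ell$. This preserves mass. As $\ell\to\infty$, all $\bar\rho$-runs on $M^\ell$ approach the set of constrained runs on $M$, uniformly on the window.*

*Proof:* Given a trace $t\ne0$, the optimal weight of each pixel is unique. Indeed, its objective is convex, and at a minimizer some frame with $t>0$ has $\bar\psi\le0$. Near such a value $\bar\rho$ is strictly convex. The same holds for frames. Identical rows or columns therefore stay identical, and every residual and component has the form $R^\ell$ or $W^\ell$.

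In these variables the gain is

$$\Gamma_\Omega(R,W)+\frac1{|\Omega|}\sum_{\text{outside }\Omega}\int_0^W\bar\psi(\tau(R-w))\,dw,$$

where $\tau$ equals $\ell$ or $\ell^2$ according to the entry.

Suppose inductively that, along a subsequence, $R_{k-1}$ converges to a residual $R$ of a constrained run. Optimal gains are non-negative. So (2) shows that $W_k$ is bounded and that each limit point $W$ is admissible for $R$. It also shows that $\Gamma(R,W)$ is at least the upper limit of the optimal gains along a subsequence converging to $W$.

Conversely, let $W'$ be admissible and $0<\epsilon<1$. Outside $\Omega$, we have $R-(1-\epsilon)W'>0$ wherever $W'>0$. The gain of $(1-\epsilon)W'$ therefore converges to $\Gamma(R,(1-\epsilon)W')$. Letting $\epsilon\to0$ shows that $W$ is optimal. Since this applies to every sequence of runs, the convergence is uniform. ∎

**Lemma 6.** *Let $\nu>0$. Repeat every pixel and frame of $M$ a total of $\ell$ times and add independent $\mathcal N(0,\nu^2)$ noise $\xi$. For each $\epsilon>0$, with probability tending to 1 as $\ell\to\infty$, every run on this movie is within $\epsilon$ in norm of a repeated $\bar\rho$-run on $M$.*

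*Proof:* Here means and norms are taken over the whole movie. Put

$$\mathcal A_\xi(L)=\operatorname{mean}\,[\rho(M+\xi-L)-\rho(M+\xi)],$$

and let $\mathcal A(L)$ be its expectation over $\xi$. With probability tending to 1, $\|\xi\|\le2\nu$. The loss decreases along a run, so $\|(R_k)_-\|\le\|M+\xi\|$. Since $0\le L_k\le(M+\xi)_++(R_k)_-$, all $L_k$ have bounded norm.

Consider the matrices of rank at most $n$ and norm at most a large constant. For each such $L$, the function $\xi\mapsto\mathcal A_\xi(L)$ is $O(1/\ell)$-Lipschitz in the Euclidean metric. By Gaussian concentration, a deviation of fixed size from $\mathcal A(L)$ has probability $e^{-\Omega(\ell^2)}$. These matrices have nets of any fixed mesh with $e^{O(\ell)}$ elements, obtained from nets for their factors. On this set, both functions are uniformly Lipschitz in $L$. Hence $\mathcal A_\xi-\mathcal A\to0$ uniformly, in probability.

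Take any sequence of realizations with $\|\xi\|\le2\nu$ along which this uniform convergence holds, and any runs on them. Suppose inductively that, along a subsequence, $L_{k-1}$ converges to a partial sum $L$ of a repeated $\bar\rho$-run. Let $W'$ be an optimal next component of that run. Then

$$\mathcal A(L+W_k)\le\mathcal A(L+W')+o(1).$$

Averaging $W_k$ over the copies of each entry gives a component $\bar W_k$ of the original movie. For $u\le\max M$, the derivative $\bar\rho''(u)=\Pr(u+\xi<\kappa)$ is bounded below by some $c'>0$. Thus

$$\mathcal A(L+\bar W_k)\le\mathcal A(L+W_k)-\tfrac{c'}2\|W_k-\bar W_k\|^2 .$$

So $\|W_k-\bar W_k\|\to0$, and every limit point of $\bar W_k$ is optimal. This completes the induction. ∎

*Proof of Proposition 3:* (a) Take $\gamma=(1-\eta)/3$ and $B=B_0$. Let $n$ be the number of decoys, so that $n\ge n_H\ge\operatorname{tow}(H)$. By Lemma 4, the first $n$ steps of every constrained run remove exactly the decoys. Hence $\mathbb EL_n\le\gamma$.

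Apply Lemma 5 and then, if $\nu>0$, Lemma 6. We obtain a movie satisfying (1) on which, with probability at least 0.99, every run has $\mathbb EL_n\le2\gamma$. Then $U_k\ge1-2\gamma>\eta$ for all $k\le n$. Finally, $H\ge c\kappa^{-1/2}$ for small $\kappa$, with $c$ depending only on $\gamma$.

(b) Start from the construction with $\gamma=1/8$, and keep its unit of mass. For an integer $T$, add $T|G|$ pixels to the window. They equal 1 on the window's frames and 0 on the private frames. Also add one frame outside the window that is constant on the new pixels, zero elsewhere, and of mass $2B_0$.

Since $\bar\psi(1)>0$, the function $w\mapsto\int_0^w\bar\psi(1-w')\,dw'$ has a unique maximizer $w^*>0$. Call its maximum $g$. An admissible component that vanishes on the new frame gains at most $Tg+\kappa B_0$. Any other admissible component is supported on the new pixels and gains at most $Tg+2\kappa B_0$. Equality holds only for the component that equals $w^*$ on the new part of the window and removes the whole new frame. This is therefore the first step.

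Afterwards, any further subtraction on the new pixels strictly lowers the gain. The run continues as in (a), and after $n+1$ steps it has $U\ge7/(8(T+1))$. The ratio of total light to window size is at most $1+3B_0/(T+1)$, which is at most $B$ for large $T$. Lemmas 5 and 6 give the claim with $\eta=1/(2(T+1))$. ∎

### The limit of vanishing threshold

**Proposition 4.** *Suppose that each step chooses a component $W\le R_{k-1}$ of largest mass. For every $\eta\in(0,1)$ there is a $B$ such that, for every $k$, some movie satisfying (1) with $X=1_\Omega$ has $U_k>\eta$ in every run.*

*Proof:* Use the construction with $\gamma=(1-\eta)/3$ and arbitrary $r$. Set $h_j=0$ and omit the dimmers, but keep their coordinates. Every stage is now non-negative, and the mass bound $B_0$ does not depend on $r$.

Let the current level be $j+1\ge2$, and let $W\le R$. Since $W^2\le RW$,

$$\mathbb EW\le\mathbb E[(1+R)W]-P^2 .$$

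The residual vanishes off $V_j$ and wherever $\chi=1$ and $N_{j+1}=0$. So, on the support of $W$ in $\Omega$,

$$1+R\le2\cdot1_{V_j}+Y-(96/\zeta_j)\,\chi(1-N_{j+1}).$$

The estimates for (9) give $\mathbb EW\le112\sigma P-P^2$. Thus Lemma 2 holds with $\Gamma_\Omega=\mathbb EW$ and $\kappa$ replaced by 1. Its case $l=1$ follows from $\mathbb EM\le2$.

The proof of Lemma 4 now applies with $\bar\psi\equiv1$. Every run therefore begins by removing all the decoys, whose number tends to infinity with $r$, while $\mathbb EL\le\gamma$ throughout. ∎

## References

1. Inan, H. *et al.* Fast and statistically robust cell extraction from large-scale neural calcium imaging datasets. *bioRxiv* (2021).
2. Inan, H., Erdogdu, M. A. & Schnitzer, M. J. Robust estimation of neural signals in calcium imaging. *Advances in Neural Information Processing Systems* **30** (2017).
3. Huber, P. J. Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101 (1964).
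4. Mallat, S. & Zhang, Z. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* **41**, 3397–3415 (1993).
5. Klusowski, J. M. & Siegel, J. W. Sharp convergence rates for matching pursuit. *IEEE Trans. Inf. Theory* **71**, 5556–5569 (2025).
6. Frieze, A. & Kannan, R. Quick approximation to matrices and applications. *Combinatorica* **19**, 175–220 (1999).
7. Locatello, F., Tschannen, M., Rätsch, G. & Jaggi, M. Greedy algorithms for cone constrained optimization with convergence guarantees. *Advances in Neural Information Processing Systems* **30**, 773–784 (2017).
8. Gillis, N. & Glineur, F. Using underapproximations for sparse nonnegative matrix factorization. *Pattern Recognition* **43**, 1676–1687 (2010).
9. Gowers, W. T. Lower bounds of tower type for Szemerédi's uniformity lemma. *Geom. Funct. Anal.* **7**, 322–337 (1997).
10. Fox, J. & Lovász, L. M. A tight lower bound for Szemerédi's regularity lemma. *Combinatorica* **37**, 911–951 (2017).
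11. Alon, N., Fischer, E., Krivelevich, M. & Szegedy, M. Efficient testing of large graphs. *Combinatorica* **20**, 451–476 (2000).
12. Babai, L., Frankl, P. & Simon, J. Complexity classes in communication complexity theory. *Proc. 27th IEEE FOCS*, 337–347 (1986).
13. Biggs, M., Ghodsi, A. & Vavasis, S. Nonnegative matrix factorization via rank-one downdate. arXiv:0805.0120 (2008).
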